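# Parameter-Free and Safe for Every Group: The Exact Coverage Rate of Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals are useful only when they are both valid and short. For $k$ overlapping groups, the parameter-free algorithm POGO of Bharti et al. (2026) certifies validity group by group, at a cost logarithmic in $k$, but it controls length only in aggregate. We determine what coverage is possible when every group must also have bounded quantile regret against the zero radius. For every family of binary groups, and scores growing at most like $t^q$, the optimal cumulative coverage error of group $j$ is
$$(1+o(1))\sqrt{\nu_j\,(2q+1)\,\alpha(1-\alpha)\,T\ln T},$$
where $\nu_j$ is a gambler's-ruin exponent determined by how the groups overlap. One parameter-free algorithm attains this rate for all groups at once. Arbitrary overlaps give $\nu_j=k$, so POGO's dependence on $k$ cannot be retained. We compute $\nu_j$ exactly for the standard group families by a polynomial method, and within a factor $O(\ln k)$ for all families. Radii that are linear in group membership cannot provide both guarantees at any rate.

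## 1 Introduction

Online conformal prediction (OCP) builds intervals that miss an $\alpha$-fraction of the labels in an arbitrary stream. Alternating between empty and enormous intervals already achieves this, so a meaningful method needs a second guarantee.

The parameter-free method UP-OCP (Liu et al., 2026) has one. Its cumulative quantile loss never exceeds that of the zero radius by more than a constant, whatever the scale of the scores. We call this property *safety*. It bounds the total radius by the total score divided by $\alpha$, plus a constant.

Bharti et al. (2026) extended UP-OCP to $k$ overlapping groups. Their algorithm, POGO, covers every group, and $k$ enters its bound only through $\ln(kT)$. Its safety, however, remains marginal: a group that is predicted perfectly can receive wide intervals forever. They close by asking whether radius models richer than their linear one allow stronger guarantees.

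We ask how far POGO can be strengthened in this direction. What is the best group coverage of an algorithm that is safe in every group?

**Contributions.**

1. We find the optimal rate, including its leading constant, for every family of binary groups (Theorem 1). The lower bound allows any radius model and polynomially large regret budgets.
2. We place the exponent in this rate between two combinatorial parameters, which coincide for the standard families. One of them always determines it within a factor $O(\ln k)$ (Theorem 2).
3. We give a closed-form algorithm whose coverage and regret bounds for a group depend only on $k$ and that group's own samples (Theorem 3).
4. We show that linear radii cannot combine coverage with sublinear regret in every group, even on a bounded i.i.d. stream (Proposition 4).

### 1.1 Related Work

**Online conformal prediction.** Following Gibbs and Candès (2021), group coverage with linear radii was obtained by Ramalingam et al. (2025), Angelopoulos et al. (2025), and Bharti et al. (2026). Gui et al. (2026) prove lower bounds on the statistical cost of marginal coverage. None of these works bounds regret within each group for scores of unknown scale.

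**Multi-group and parameter-free learning.** With bounded losses, regret $O(\sqrt{T\ln k})$ is possible in all groups at once (Blum and Lykouris, 2020; Lee et al., 2022). On unbounded domains, Jacobsen and Cutkosky (2022) argue informally that comparator-adaptive regret on every time interval is out of reach. Our use of random coins follows the single-sequence lower bounds of Streeter and McMahan (2012) and Zhang et al. (2022). Combining learners by adding their bets is due to Cutkosky (2019).

**Borrowed tools.** The duality between martingale trees and directionally convex functions is classical (Burkholder, 1981; Kohn and Strang, 1986). Our closed-form potential comes from Güler's (1996) barrier for the $\ell_\infty$ cone. The dimension count in Appendix A.3 is a form of the base-point-free pencil trick from algebraic geometry.

## 2 Problem Setting

Fix $\alpha\in(0,1)$ and write $\sigma^2=\alpha(1-\alpha)$. A group family is specified by its set $\mathcal V\subseteq\{0,1\}^k$ of possible membership *patterns*. Let $\mathcal V_j=\{c\in\mathcal V:c_j=1\}$. We assume $\emptyset\ne\mathcal V_j\ne\mathcal V$ for all $j$; adding the zero pattern ensures the second condition.

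At time $t$, a deterministic algorithm sees $c_t\in\mathcal V$, chooses a radius $\tau_t\in\mathbb R$, and then sees the score $S_t\ge0$. A negative radius means an empty interval. Throughout, $\|\cdot\|$ is the maximum norm.

**Group coverage.** Define
$$\xi_t=\mathbf 1\{S_t>\tau_t\}-\alpha,\qquad T_j=\sum_{t\le T}c_{t,j},\qquad G_{T,j}=\sum_{t\le T}c_{t,j}\xi_t .$$
The miscoverage error of group $j$ is $|G_{T,j}|/T_j$.

**Group safety.** Let $\ell(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$ and
$$\mathrm{Reg}_{T,j}(u)=\sum_{t\le T}c_{t,j}\big[\ell(\tau_t,S_t)-\ell(u,S_t)\big].$$
An algorithm is *$R$-safe* if $\mathrm{Reg}_{t,j}(0)\le R$ for all groups, times, and streams. Since $\ell(\tau,S)\ge\alpha(\tau^+-S)$, this implies the length bound
$$\alpha\sum_{t\le T}c_{t,j}\tau_t^+\le R+\sum_{t\le T}c_{t,j}S_t .$$

We use two elementary facts. The first is convexity of $\ell$, and the second follows by checking both signs of $\xi_t$:
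$$\ell(\tau_t,S_t)-\ell(u,S_t)\le(u-\tau_t)\xi_t,\qquad \tau_t\xi_t\le S_t. \tag{1}$$

## 3 Group Safety via Betting

By (1), group $i$ is safe as long as its wealth $1+\sum_tc_{t,i}\tau_t\xi_t$ stays nonnegative. The radius is therefore a bet placed simultaneously by all groups that contain the sample. POGO keeps the pooled wealth $1+\sum_t\tau_t\xi_t$ nonnegative, which does not protect the individual groups.

### 3.1 Ledgers and Gauges

A *gauge* for group $j$ is a function $P:[0,\infty)^k\to[0,\infty)$ that is convex along every direction $c\in\mathcal V_j$ and vanishes whenever a coordinate is zero.

A *bettor* for group $j$ holds a gauge $P$ and a *ledger* $w\in(0,\infty)^k$ with $P(w)>0$. It is idle when $c_{t,j}=0$. Otherwise it picks a fraction $\beta_t\in(-\frac1{1-\alpha},\frac1\alpha)$ and stakes
$$z_t=\beta_tH(w,c_t),\qquad H(w,c)=P(w)/\partial_cP(w),$$
where $\partial_c$ is the right derivative along $c$. It then updates $w\leftarrow w+z_t\xi_tc_t$.

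The radius $\tau_t$ is the sum of all stakes. Lemma B.1 shows that ledgers stay positive and that each bet multiplies $P(w)$ by at least $1+\beta_t\xi_t$. The best gauge is thus the one that grows most slowly, since it forces the ledger to grow fastest.

### 3.2 The Ruin Exponent

A *tree* for group $j$ is a finite binary tree with labels in $[0,\infty)^k$. Each internal node $v$ has children $v+ac$ and $v-bc$, for some $a,b>0$ and $c\in\mathcal V_j$ depending on the node. Moving to them with probabilities $b/(a+b)$ and $a/(a+b)$ gives a martingale. Let $\Lambda$ be the label of its final leaf, and define
$$f_\mu(v)=\|v\|^\mu\,\mathbf 1\{\min_iv_i>0\},\qquad P_\mu(w)=\inf_{\text{trees rooted at }w}\mathbb Ef_\mu(\Lambda).$$
The **ruin exponent** of group $j$ is
$$\nu_j=\inf\{\mu>0:P_\mu(\mathbf 1)>0\}.$$
Informally, an adversary who chooses the patterns can make $M^{-\nu_j}$ the chance that fair bets earn $M$ before some group is ruined.

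The one-node tree gives $P_\mu\le f_\mu$, and joining two trees at a new root gives convexity along patterns. So $P_\mu$ is a gauge. It is homogeneous of degree $\mu$.

## 4 Optimal Coverage under Group Safety

### 4.1 The Exact Rate

**Theorem 1.** *Fix $\alpha$ and $\mathcal V$, and let $T\to\infty$.*

*(a) There is a $1$-safe algorithm, depending only on $\alpha$ and $\mathcal V$, with the following property. For all $D>0$, $q\ge0$ and $j$, uniformly over streams with $S_t\le Dt^q$,*
$$|G_{T,j}|\le(1+o(1))\sqrt{\nu_j(2q+1)\sigma^2T\ln T}.$$

*(b) Fix $D,q,j$ and $0\le\rho<q+\frac12$. For every algorithm that is $T^\rho$-safe up to time $T$, even one that knows $T,D,q$, some stream with $S_t\le Dt^q$ has $T_j=(1-o(1))T$ and*
$$G_{T,j}\ge(1-o(1))\sqrt{\nu_j(2q+1-2\rho)\sigma^2T\ln T}.$$

The bounds match at $\rho=0$. Table 1 compares them with the other guarantees.

*Table 1: The constant $C$ in $|G_{T,j}|\le(1+o(1))\sqrt{C\sigma^2T\ln T}$.*

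| Method | Safe in every group | $C$ |
|---|---|---|
| POGO | no | $2q+3$ |
| Algorithm 1 (closed form) | yes | $2k(q+1)+1$ |
| Optimal $1$-safe algorithm | yes | $\nu_j(2q+1)$ |

**Growing budgets.** When $q>\frac12$, part (b) applies with $\rho=1$. The factor $\nu_j$ is then unavoidable even if each group asks only for sublinear regret.

**The threshold $\rho=q+\frac12$ is exact.** Given $M=DT^q$, a standard argument removes the exponent once the budget exceeds this threshold. Run exponential weights on the $3k$ gains $\pm c_{t,j}\xi_t$ and $-c_{t,j}\tau_t\xi_t/M$. The weighted gain has the form $\xi_t(A_t-A_t'\tau_t)$, with $A_t'>0$ if $c_t\neq 0$. It is nonpositive when $\tau_t$ is $A_t/A_t'$ clipped to $[-M,M]$. This gives $|G_{T,j}|\le\sqrt{2T\ln 3k}$ with budget $M\sqrt{2T\ln3k}$.

### 4.2 Computing the Exponent

A *chain* is a sequence of patterns, each containing a group that is in none of the earlier ones. Let $d_j$ be the length of the longest chain in $\mathcal V_j$.

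Let $r_j$ be the least rank, over any field, of a matrix indexed by $\mathcal V_j\times[k]$ whose $(c,i)$ entry is nonzero exactly when $c_i=1$. In particular, $r_j\le\dim\operatorname{span}\mathcal V_j\le k$.

**Theorem 2.** *For every family and every group,*
$$d_j\le\nu_j\le\min\{r_j,\ d_j(2+4\ln k)\}.$$

### 4.3 A Closed-Form Algorithm

The algorithm of Theorem 1 uses countably many bettors and is not meant to be efficient. The following one needs no knowledge of $\mathcal V$ and takes $O(k)$ time per active group per round. It uses POGO's betting fractions, and for $k=1$ it is UP-OCP.

> **Algorithm 1.** Each group $j$ has a ledger $w=w^{(j)}$, initialized with $w_j=1/k$ and $w_i=1/(2k)$ for $i\ne j$. At time $t$:
>
> 1. For each $j$ with $c_{t,j}=1$, let $n$ and $m$ count its past samples and past misses. Put $a_i=w_i$ if $c_{t,i}=1$, and $a_i=w_j-w_i$ otherwise. Set
> $$z_{t,j}=\frac1{\sigma^2}\Big(\frac{m+1/2}{n+1}-\alpha\Big)\Big(\frac1{w_j}+\sum_{i\ne j}\Big(\frac1{a_i}-\frac1{w_j}\Big)\Big)^{-1}.$$
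> 2. Output $\tau_t=\sum_{j:c_{t,j}=1}z_{t,j}$.
> 3. For each such $j$, update $w^{(j)}\leftarrow w^{(j)}+z_{t,j}\xi_tc_t$.

**Theorem 3.** *Let $U_j(x)=k\ln(k(1+x))+\frac12\ln(\pi(T_j+1))$ and $\Phi_j(x)=U_j(x)+\sqrt{2\sigma^2T_jU_j(x)}$. On every stream, for all $T$, $j$ and $u\in\mathbb R$, Algorithm 1 satisfies*
$$|G_{T,j}|\le\Phi_j\Big(\sum_{t\le T}c_{t,j}S_t\Big),\qquad \mathrm{Reg}_{T,j}(u)\le1+|u|\,\Phi_j(|u|T_j).$$

A group with bounded scores is therefore covered as soon as $T_j\to\infty$, whatever the remaining scores do. POGO's bound requires $T_j=\omega(\ln T)$ and a growth condition on the whole stream.

### 4.4 Why Linear Radii Do Not Suffice

Take two binary attributes, with one group for each value of each attribute. Draw the type of each sample independently and uniformly from $\{00,01,10,11\}$. Type $11$ has score $1$ and the others have score $0$, so two of the four groups are predicted perfectly.

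**Proposition 4.** *Let $\alpha<1/4$ and $\tau_t=\langle\theta_t,c_t\rangle$, with $\theta_t$ chosen before $c_t$ is seen. If $\mathbb EG_{T,j}\le o(T)$ for all $j$, then a perfectly predicted group receives expected total radius $\sum_t c_{t,j}\tau_t^+$ at least $(1-4\alpha-o(1))T/8$. Its expected regret against zero is at least $\alpha$ times this.*

This applies to POGO. Under Algorithm 1, each perfectly predicted group receives total radius at most $1/\alpha$ over the entire infinite stream.

## 5 Examples

In each family below $d_j=r_j$, so Theorems 1 and 2 give an explicit optimal constant.

**Arbitrary overlaps.** Here $\nu_j=k$, because $\{j\}$ followed by the pairs $\{j,i\}$ is a chain. Algorithm 1 is then within a factor $\sqrt3$ of optimal.

**Categorical attributes.** Suppose the groups are the levels of several attributes, and all combinations may occur. If the attributes other than that of $j$ have $n_1,n_2,\dots$ levels, then $\nu_j=1+\sum_l(n_l-1)$. This is the dimension of the span, and introducing one new level at a time gives a chain of that length. For the race, insurance, and sex groups in the MIMIC-IV experiment of Bharti et al., with all combinations allowed, the exponents are $6$, $9$, and $12$.

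**Nearly universal groups.** Suppose each sample may be absent from any $m<k$ or fewer groups. Then $\nu_j=m+1$, however large $k$ is. Restoring $m$ omitted groups one at a time gives a chain. Polynomials of degree at most $m$, evaluated at $k$ distinct points, realize all the zero patterns.

**Parities.** For the $k=2^n-1$ nonzero parities of $n$ bits, $\nu_j=n$. A basis of $\mathbb F_2^n$ inside group $j$ gives a chain, and the membership matrix has rank $n$ over $\mathbb F_2$. Its real rank is exponential in $n$.

## 6 Conclusion

POGO's aggregate length guarantee can be extended to every group. Doing so requires nonlinear radii, and the best possible coverage error then scales exactly as $\sqrt{\nu_j}$.

Our results concern deterministic algorithms and binary groups, and the sharp constant is asymptotic for a fixed family. We do not know whether $\nu_j=d_j$ always holds.

## A Proofs

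Theorem 2 is proved independently of the other results and gives $1\le\nu_j\le k$.

### A.1 Proof of Theorem 1(a)

For each $j$, choose $\mu_{j,1},\mu_{j,2},\ldots\to\nu_j$ such that the gauges $P_{\mu_{j,l}}$ for group $j$ are positive at $\mathbf 1$. We use two layers of bettors, indexed by integers $l,m,n\ge1$.

- First-layer bettor $(j,l,m,\pm)$ uses the gauge $P_{\mu_{j,l}}$ and the constant fraction $\pm\frac12e^{-\sqrt m}$. Let $b_t$ be the total stake of this layer.
- Second-layer bettor $(j,m,n)$ uses the gauge $P_{\mu_{j,1}}$ and the fraction $2^{-m}\phi_n(b_t)$, where $\phi_n(b)=\min\{1,b^+/2^n\}$.

Each ledger starts at $\varepsilon\mathbf 1$, where $\varepsilon$ is proportional to $(lm)^{-2}$ or $(mn)^{-2}$ and these capitals sum to one. Since $H(w,c)\le\|w\|$ by Lemma B.1, a ledger has norm at most $\varepsilon(3/2)^t$. The stakes are therefore summable.

By Lemma B.1 the algorithm is $1$-safe. By the same lemma and homogeneity, a bettor for group $j$ with gauge $P_\mu$ satisfies
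$$\sum_{t\le T}c_{t,j}\ln(1+\beta_t\xi_t)\le\mu\ln(\|w_T\|/\varepsilon)-\ln P_\mu(\mathbf 1). \tag{2}$$

**Step 1: the second layer limits the winnings of the first.** Take the least $m,n\ge1$ with $2^m\ge\sqrt T$ and $2^n\ge DT^q$. By Lemma B.1 and (1), every ledger has norm at most $1+DT^{q+1}$.

Apply (2) to bettor $(i,m,n)$, using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. For every group $i$ this gives
$$\sum_{t\le T}c_{t,i}\phi_n(b_t)\xi_t\le2^m\big(4^{-m}T+O(\ln T)\big)=O(\sqrt T\ln T).$$

Next, $b_t\xi_t\le2^n\phi_n(b_t)\xi_t$ in every round:

- If $b_t<0$, the second layer stakes nothing, so $\tau_t<0$ and $\xi_t>0$.
- If $0\le b_t\le2^n$, the two sides are equal.
- If $b_t>2^n$, then $\tau_t\ge b_t>S_t$, so $\xi_t<0$.

Hence $\sum_tc_{t,i}b_t\xi_t\le T^{q+1/2+o(1)}$ for all $i$. By Lemma B.1, every first-layer ledger has norm at most $T^{q+1/2+o(1)}$.

**Step 2: coverage.** Fix $\mu=\mu_{j,l}$ and let $\Gamma=\mu(q+\frac12)\ln T$. Consecutive fractions in the first layer have ratio tending to one. So some $m=O(\ln^2T)$ gives
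$$\eta:=\tfrac12e^{-\sqrt m}=(1+o(1))\sqrt{2\Gamma/(\sigma^2T)}.$$

Apply (2) to the bettor with fraction $\pm\eta$ whose sign agrees with $G=G_{T,j}$. We use $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$, and the identity $\xi_t^2=\sigma^2+(1-2\alpha)\xi_t$. This gives
$$\eta|G|-\tfrac{\eta^2}2(\sigma^2T+|G|)-\eta^3T\le(1+o(1))\Gamma .$$
Thus $|G|\le(1+o(1))\sqrt{2\Gamma\sigma^2T}$. This holds for every fixed $l$, and letting $l\to\infty$ completes the proof. ∎

### A.2 Proof of Theorem 1(b)

Fix $0<\mu<\nu_j$. Since $P_\mu(\mathbf 1)=0$, some tree rooted at $\mathbf 1$ has $\mathbb Ef_\mu(\Lambda)\le8^{-\mu}/2$. Let $L$ be its depth and $A$ the largest norm of its labels. The tree does not depend on $T$. Put
$$R=T^\rho,\qquad h=\frac{\ln T}{\sqrt T},\qquad t_0=\Big\lceil\frac T{\ln T}\Big\rceil,\qquad M=Dt_0^q,$$
and take $T$ large enough that $Lh\le\frac14$ and $2R\le M/h$. The *slack* of group $i$ is $R-\mathrm{Reg}_{t,i}(0)$. Safety keeps it nonnegative.

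**The stream.** In the first $t_0$ rounds, present a pattern outside group $j$ with score zero. No slack increases.

For $t>t_0$, draw independent coins $Z_t\sim\mathrm{Bernoulli}(\alpha)$. The stream proceeds in stages, each of which walks down the tree at some scale $s$. The first scale is $2R$. At a node $v$ with children $v+ac$ and $v-bc$, present $c$ repeatedly.

- If $\tau_t\ge hs$, call the round *blocked*, and set $S_t=0$ and $y_t=0$.
- Otherwise set $S_t=hsZ_t$ and $y_t=\tau_t^+(Z_t-\alpha)$.

Move to $v+ac$ once the sum of the $y_t$ at this node is at least $as$. Move to $v-bc$ once it is at most $-bs$.

At a leaf $v$, begin a new stage at scale $s'=8\|v\|s$. If $s'>M/h$, *abort* instead and use score zero from then on. All scores after time $t_0$ are at most $M$, so the growth condition holds.

**Step 1: few rounds are blocked.** In an unblocked round, the slack of each active group changes by at most $y_t$ from above. In a blocked round it falls by at least $\alpha hs$.

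Suppose all slacks are at most $s/2$ when a stage begins, as they are for the first stage. Each edge overshoots by at most $hs$. On arrival at a node $v$, the slack of group $i$ is therefore at most
$$s/2+s(v_i-1)+Lhs\le s(v_i-\tfrac14).$$
So every visited node has $\min_iv_i\ge\frac14$. At a leaf, it follows that $s'\ge2s$ and that all slacks are at most $s'/2$. The supposition thus holds by induction, and there are $O(\ln T)$ stages.

Group $j$ is active throughout a stage. After $N$ blocked rounds in the stage, its slack is at most $As-\alpha hsN$, so $N\le A/(\alpha h)$. For every coin sequence, the total number of blocked rounds is $O(h^{-1}\ln T)=O(\sqrt T)$.

**Step 2: aborting is unlikely.** At each node, the sum of the $y_t$ is a martingale with increments bounded by $hs$. By optional stopping, the two children are reached with conditional probabilities at most
$$\frac{b+h}{a+b+h}\qquad\text{and}\qquad\frac{a+h}{a+b+h}.$$
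For large $T$, a stage therefore ends at any given leaf with at most twice that leaf's probability in the tree. By Step 1, only leaves with positive coordinates are reached.

Set $s'=0$ if the stage does not end by time $T$. Conditionally on the past,
$$\mathbb E\,(s')^\mu\le2\cdot8^\mu s^\mu\,\mathbb Ef_\mu(\Lambda)\le s^\mu .$$
The maximal inequality for nonnegative supermartingales gives
$$\Pr[\text{abort}]\le(2Rh/M)^\mu=T^{-\mu(q+1/2-\rho)+o(1)}.$$

**Step 3: choosing the coins.** Let $0<\kappa<\mu(q+\frac12-\rho)$. By Lemma B.3, the event
$$\sum_{t_0<t\le T}(Z_t-\alpha)\ge\sqrt{2\kappa\sigma^2T\ln T}$$
has probability $T^{-\kappa+o(1)}$. This exceeds the probability of aborting, so some coin sequence realizes the event without aborting.

On that sequence, every unblocked round with $Z_t=1$ is a miss. Hence
$$G_{T,j}\ge\sqrt{2\kappa\sigma^2T\ln T}-O(\sqrt T).$$
All estimates are uniform over algorithms. Let $\kappa\uparrow\mu(q+\frac12-\rho)$ and $\mu\uparrow\nu_j$. ∎

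### A.3 Proof of Theorem 2

We drop the index $j$.

**The bound $\nu\ge d$.** Starting from $\mathbf 1$, split along the patterns of a longest chain in order, with $a=M$ and $b=1$, and continue only from the upper child. Each pattern has a coordinate still equal to $1$, so each lower child has a zero coordinate. Thus
$$\mathbb Ef_\mu(\Lambda)\le(1+dM)^\mu(1+M)^{-d}.$$
For $\mu<d$, this tends to zero as $M\to\infty$.

**The bound $\nu\le r$.** Factor a matrix of rank $r$ over a field $F$ with the required zero pattern. This gives vectors $y_1,\dots,y_k$ spanning $F^r$, and nonzero linear forms $\lambda_c$, with $\lambda_c(y_i)\ne0$ exactly when $c_i=1$.

For a nonzero polynomial $g\in F[x_1,\dots,x_r]$, let $\deg_ig\ge0$ be the degree of $g(x+zy_i)$ in $z$. Then
$$\deg_i(\lambda_cg)=\deg_ig+c_i. \tag{3}$$
For $w\in\mathbb R^k$, define
$$\mathcal L(w)=\{0\}\cup\{g:\deg_ig<w_i\text{ for all }i\},\qquad N(w)=\dim\mathcal L(w).$$
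The function $N$ is nondecreasing in each coordinate and has four further properties.

1. $N(w)=0$ if some $w_i\le0$.
2. $N(w)\le(\|w\|+1)^r$. To see this, use $r$ of the $y_i$ as a basis; each variable then has degree less than $\|w\|$.
3. $N(n\mathbf 1)\ge n^r/r!$ for integers $n\ge1$, since $\mathcal L(n\mathbf 1)$ contains all polynomials of total degree less than $n$.
4. $N(w+c)\ge2N(w)-N(w-c)$. By (3), both $\mathcal L(w)$ and $\lambda_c\mathcal L(w)$ lie in $\mathcal L(w+c)$, and their intersection lies in $\lambda_c\mathcal L(w-c)$.

Take any tree rooted at $\mathbf 1$. For large $n$, replace its root by $n\mathbf 1$ and each pair $(a,b)$ by $(\lfloor na\rfloor,\lceil nb\rceil)$, allowing negative labels. Each new label is coordinatewise at most $n$ times the old one, and the leaf probabilities converge to the old ones.

By property 4, $N$ is a submartingale on the new tree. Divide by $n^r$ and let $n\to\infty$. Properties 1–3 give $\mathbb Ef_r(\Lambda)\ge1/r!$, so $P_r(\mathbf 1)>0$.

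**The bound $\nu\le d(2+4\ln k)$.** The case $k=1$ is covered above, so let $k\ge2$ and $\delta=1/(4\ln k)$.

We realize a given tree rooted at $\mathbf 1$ using a Brownian motion $B$. Start with $W_0=m_0=\mathbf 1$. At a node with pattern $c$, run
$$dW=c\,\gamma\,dB,\qquad dm=c\,\gamma\,dt,\qquad\gamma=\delta\min_{i:c_i=1}m_i,$$
until $W$ reaches a child. Since $\delta\le\gamma\le\delta e^{\delta t}$, the process reaches a leaf in finite time almost surely, and that leaf has the law of $\Lambda$.

We claim that $\|m_t\|\ge e^{\delta t/d}$. During each node visit, $\ln\min_{i:c_i=1}m_i$ increases at rate $\delta$, sweeping a subinterval of $[0,\ln\|m_t\|]$. Consider the visits whose intervals contain a given $x$ in their interiors. Each starts with some active $m_i<e^x$ and ends with all active $m_i>e^x$. Since $m$ never decreases, their patterns form a chain, so there are at most $d$ of them. Integrating over $x$ gives $\delta t\le d\ln\|m_t\|$.

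Let $u_i=W_i/m_i$, and let $\zeta$ be the first time that a leaf is reached or some $u_i=\frac14$. The claim gives
$$e^{\delta\zeta/d}\le4\|W_\zeta\|, \tag{4}$$
so $\zeta$ is bounded.

Let $\mathbb Q$ have density $e^{B_\zeta-\zeta/2}$. By Girsanov's theorem, up to time $\zeta$,
$$du_i=\theta_i\big((1-u_i)\,dt+d\tilde B\big),\qquad\theta_i=c_i\gamma/m_i\in[0,\delta],$$
where $\tilde B$ is a $\mathbb Q$-Brownian motion. Put $\psi(u)=1-e^{-(u-1/4)/\delta}$. The drift of $\psi(u_i)$ is
$$\frac{\theta_i}\delta\,e^{-(u_i-1/4)/\delta}\Big(1-u_i-\frac{\theta_i}{2\delta}\Big).$$
This is nonnegative for $u_i\le\frac12$. For $u_i>\frac12$ it is at least $-\delta/(ek)$, while $\psi(u_i)\ge\frac12$. In both cases it is at least $-(\delta/k)\psi(u_i)$.

All cross-variations of the $\psi(u_i)$ are nonnegative. Hence $e^{\delta t}\prod_i\psi(u_i)$ is a $\mathbb Q$-submartingale up to $\zeta$. Its initial value is $(1-k^{-3})^k\ge\frac34$.

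Let $E$ be the event that all $u_i>\frac14$ at time $\zeta$. By optional stopping and Cauchy–Schwarz,
$$\tfrac34\le\mathbb E\big[e^{B_\zeta-\zeta/2+\delta\zeta}\mathbf 1_E\big]\le\big(\mathbb Ee^{2B_\zeta-2\zeta}\big)^{1/2}\big(\mathbb E[e^{(1+2\delta)\zeta}\mathbf 1_E]\big)^{1/2}.$$
The first factor equals one. On $E$, we have $W_\zeta=\Lambda$ with all coordinates positive. With $\mu=d(1+2\delta)/\delta=d(2+4\ln k)$, inequality (4) now gives $\mathbb Ef_\mu(\Lambda)\ge\frac9{16}4^{-\mu}$. This holds for every tree, so $P_\mu(\mathbf 1)>0$. ∎

### A.4 Proof of Theorem 3

For group $j$, let
$$P(w)=w_j^k\prod_{i\ne j}\frac{w_i}{w_j}\Big(1-\frac{w_i}{w_j}\Big)^+,$$
with $P(w)=0$ if $w_j=0$. This function is continuous and vanishes on the boundary of the orthant.

Suppose $P(w)>0$ and $c_j=1$, and define $a_i$ as in Algorithm 1. The function $\varphi(s)=P(w+sc)$ is a constant multiple of $(w_j+s)^{2-k}\prod_{i\ne j}(a_i+s)$ while all factors are positive, and it is zero for smaller $s$. On the positive range, put $v=1/(w_j+s)$ and $e_i=1/(a_i+s)-v\ge0$. Then
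$$\frac{\varphi'}\varphi=v+\sum_{i\ne j}e_i>0,\qquad\frac{\varphi''}\varphi=\Big(\sum_{i\ne j}e_i\Big)^2-\sum_{i\ne j}e_i^2\ge0 .$$
So $P$ is a gauge, and Algorithm 1 uses its stakes with the fractions of Lemma B.2.

Let $K=\prod_t(1+c_{t,j}\beta_t\xi_t)$, and let $x$ be the final $j$th entry of ledger $j$. We have $P(w)\le4^{1-k}w_j^k$, with equality initially. Lemma B.1 therefore gives $K\le(kx)^k$. By Lemma B.2,
$$G_{T,j}^2\le U_j(x)\big(2\sigma^2T_j+\tfrac23|G_{T,j}|\big),$$
and solving this quadratic inequality gives $|G_{T,j}|\le\Phi_j(x)$.

Lemma B.1 and (1) give $x\le1+\sum_tc_{t,j}S_t$. Since $K\le(kx)^k$, the same computation applies with $U_j(\sum_tc_{t,j}S_t)$ in place of $U_j(x)$. This proves the coverage bound.

They also give $\mathrm{Reg}_{T,j}(u)\le1+|u||G_{T,j}|-x$. If $x\ge|u|T_j$, this is at most $1$. Otherwise $|G_{T,j}|\le\Phi_j(|u|T_j)$. ∎

### A.5 Proof of Proposition 4

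Two of the groups partition the samples, so the expected number of misses is at most $\alpha T+o(T)$.

Call round $t$ *good* if $\langle\theta_t,c^{00}\rangle\ge0$ and $\langle\theta_t,c^{11}\rangle\ge1$. Any other round is a miss with conditional probability at least $\frac14$. The expected number of good rounds is therefore at least $(1-4\alpha-o(1))T$.

Since $c^{01}+c^{10}=c^{00}+c^{11}$, the radii for types $01$ and $10$ sum to at least $1$ in a good round. These two types thus receive expected total radius at least $(1-4\alpha-o(1))T/4$. Each lies in a perfectly predicted group, so one such group receives at least half of this amount. Finally, $\ell(\tau,0)\ge\alpha\tau^+$. ∎

## B Useful Lemmas

**Lemma B.1.** *Consider bettors as in Section 3.1 whose initial ledgers sum to at most $\mathbf 1$.*

1. *For a bettor for group $j$, we have $0<H(w,c)\le\min_{i:c_i=1}w_i$, the ledger stays positive, and*
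$$P(w_T)\ge P(w_0)\prod_{t\le T}(1+c_{t,j}\beta_t\xi_t).$$
2. *If a set of bettors has total stake $b_t$, then each of them has $w_{T,i}\le1+\sum_{t\le T}c_{t,i}b_t\xi_t$ for all $i$.*
3. *The algorithm is $1$-safe.*

*Proof.* Let $b=\min_{i:c_i=1}w_i$. The function $\varphi(s)=P(w+sc)$ is finite and convex on $[-b,\infty)$, with $\varphi(-b)=0$. Its right derivative at zero is thus finite and at least $\varphi(0)/b$. This gives $0<H\le b$.

Since $\beta_t\xi_t>-1$, the updated ledger is positive. The supporting line at zero gives $\varphi(\beta_t\xi_tH)\ge(1+\beta_t\xi_t)\varphi(0)$, which proves part 1.

For part 2, add the ledgers of the set and use positivity. Applying part 2 to all bettors gives $-\sum_tc_{t,i}\tau_t\xi_t\le1$, and part 3 follows from (1). ∎

**Lemma B.2** (Cover and Ordentlich, 1996, combined with Bharti et al., 2026, Lemma B.1). *Let $\xi_1,\dots,\xi_n\in\{-\alpha,1-\alpha\}$ have sum $G$. Let $m_t$ count the positive terms before time $t$, and set $\beta_t=\sigma^{-2}\big((m_t+\frac12)/t-\alpha\big)$. Then*
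$$\sum_{t\le n}\ln(1+\beta_t\xi_t)\ge\frac{G^2}{2\sigma^2n+\frac23|G|}-\frac12\ln(\pi(n+1)).$$

**Lemma B.3** (moderate deviations; Dembo and Zeitouni, 1998, Theorem 3.7.1). *If $x_n/\sqrt n\to\infty$ and $x_n/n\to0$, then*
$$\Pr\big[\mathrm{Bin}(n,\alpha)\ge\alpha n+x_n\big]=\exp\Big(-(1+o(1))\frac{x_n^2}{2\sigma^2n}\Big).$$
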